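# Random replicators with biased Hebbian traits: how far a bias can lower the critical co-operation pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully connected, noiseless replicator model with $N$ species and Hebbian couplings built from $\alpha N$ independent binary traits, with $\alpha>0$ fixed. For unbiased traits, mean-field theory predicts ergodicity breaking at a co-operation pressure $u$ of order one. We ask how far this threshold can be lowered by giving all traits a common mean $a$. Let $u^\star$ be the supremum of the pressures with more than one uninvadable fixed point. For fixed $0<a<1$ we prove that $u^\star\to\alpha a^2/2$. At any fixed larger pressure, of order $\sqrt{N\log N}$ species survive, with broken-stick concentrations. A suitable bias of order $(\log N/N)^{1/6}$ gives $u^\star\le(1+o(1))(9\alpha^2\log N/2N)^{1/3}$. Asymptotically, no bias improves on this value by more than a factor $16^{1/3}$, and the constant is optimal if marginal stability counts as a loss of ergodicity. All results hold with probability tending to one as $N\to\infty$.

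## 1. Introduction

Replicator equations describe selection in game theory, population genetics and ecology [1]. With random couplings they become disordered systems, and Diederich and Opper found that they lose ergodicity when the self-interaction, or co-operation pressure, is small [2]. De Oliveira and Fontanari proposed to derive the couplings from binary traits through the Hebb rule, so that similar species compete and complementary species co-operate [3].

Two versions of this model have been analysed. In one the traits are finite in number and have a non-zero mean, the bias [3]. In the other they are extensive in number and unbiased [4]. Galla treated the dynamics of both [5]. For the second version he found an extensive number of survivors and a critical pressure of order one, at which the response to perturbations diverges. The later Lotka–Volterra version also has unbiased traits [6]. Bias is known to be a severe perturbation of the Hebb rule in neural networks [7], but we know of no analysis of replicators with extensively many biased traits.

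In this paper we combine the two versions, at full connectivity and without noise. A bias has two opposing effects. It adds a uniform competition, which favours monocultures. It also spreads the intrinsic fitnesses, which selects a community too small to be frustrated. We show that the best compromise lowers the critical pressure to order $(\log N/N)^{1/3}$, and that no bias achieves a smaller order. Section 4 determines the stationary state for biases well above $N^{-1/2}$ and bounded away from one, above an explicit pressure. There the clipped Gaussian concentrations of [5] give way to MacArthur's broken-stick law [8]. Section 5 constructs many attractors at lower pressure and derives the phase diagram.

The closest work on other ensembles concerns independent couplings. Our order parameters are those suggested by the cavity equations with heterogeneous carrying capacities [9], in the limit of a vanishing surviving fraction. Equilibria have been counted by replicated Kac–Rice calculations [10], and their statistics have been established rigorously under a convexity condition [11]. Near the optimal bias our fitness landscape is far from convex, and the disorder is discrete. We therefore use a smoothed form of the Kac–Rice method, which Fyodorov used to locate the onset of complexity in random landscapes [12]. The attractors are built from exceptional submatrices, whose rigidity is familiar from the large-average-submatrix problem [13]. Their existence is shown by Frieze's combination of second moments and concentration [14].

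## 2. Model definitions

Species $i=1,\dots,N$ carries $P=\alpha N$ traits $\xi_i^\mu\in\{-1,1\}$. These are independent with mean $a\ge0$, which may depend on $N$. The couplings and the dynamics are

$$J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu\ \ (i\ne j),\qquad J_{ii}=2u,\qquad \dot x_i=-Nx_i\,[(Jx)_i-x\cdot Jx].$$

The concentrations are those of [5] divided by $N$, so that $\sum_ix_i=1$.

We fix a small $\epsilon>0$ and assume $a\le1-\epsilon$ unless stated otherwise. Constants $c,C>0$ depend only on $\alpha$ and $\epsilon$. We write w.h.p. for "with probability tending to one". Norms without a subscript are Euclidean or operator norms, and a set used as a subscript denotes restriction.

Let $\eta$ be the $N\times P$ matrix with entries $(\xi_i^\mu-a)/\sqrt{1-a^2}$, and put

$$b=\frac a{\sqrt{1-a^2}},\qquad z_i=\frac1{\sqrt P}\sum_\mu\eta_i^\mu,\qquad W=\frac{\eta\eta^T-PI}{\sqrt P}.$$

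Let $G$ be the off-diagonal part of $W$. Since $(\eta_i^\mu)^2-1=-2b\eta_i^\mu$, we have $W=G-2b\,\mathrm{diag}(z)$. We define the reduced pressure $v$ by

$$2u=\alpha a^2+(1-a^2)\frac{\sqrt P}{N}\,v. \tag{1}$$

Then $NJ_{ij}=Pa^2+(1-a^2)\sqrt P\,(bz_i+bz_j+W_{ij}+v\delta_{ij})$ for all $i,j$. After a constant rescaling of time the dynamics reads

$$\dot x_i=-x_i(g_i(x)-\lambda),\qquad g(x)=bz+(W+v)x,\qquad\lambda=x\cdot g(x).$$

The function $H(x)=2bz\cdot x+x\cdot(W+v)x$ decreases along trajectories. We will also use

$$F(x)=bz+Gx,\qquad\tau(x)=\sqrt{b^2+\|x\|^2}.$$

A fixed point is *saturated*, or uninvadable, if $g_i\ge\lambda$ for all $i$. Every local minimum of $H$ on the simplex is saturated. The *critical pressure* $u^\star$ of a sample is the supremum of the $u\ge0$ with more than one saturated fixed point.

The *neutral set* $S=\{i:g_i=\lambda\}$ of a saturated fixed point contains its support. We call the point *regular* if $W+v$ is positive definite on $T_S=\{y\in\mathbb R^S:\sum_iy_i=0\}$.

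**Lemma 1.** *If all saturated fixed points are regular, then there is exactly one, and it attracts every interior trajectory.*

*Proof.* A regular point is a strict local minimum of $H$ and is determined by its neutral set. There are therefore finitely many, and each has arbitrarily small forward-invariant neighbourhoods. Every trajectory of a replicator equation with symmetric couplings converges [15]. The limit of an interior trajectory is saturated, since otherwise some $x_i$ would grow exponentially forever. The basins thus partition the connected interior of the simplex into non-empty open sets. ∎

## 3. Statistics of the disorder

### 3.1. Bounds valid for all communities

**Lemma 2.** *The following event $\mathcal E$ occurs w.h.p.*

*(a) For all $i$ and $S$, $|z_i|\le C\sqrt{\log N}$ and $\|W_S\|,\|G_S\|\le C\sqrt{|S|\log N}$.*

*(b) For all $x\in\mathbb R^N$, $|x\cdot Wx|,|x\cdot Gx|\le C\sqrt{\log N}\,\|x\|_1\|x\|$.*

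*(c) For all $S$ with $N^{\epsilon/2}\le k=|S|\le N^{1-\epsilon/8}$, the spectral distribution of $G_S/\sqrt k$ is within Wasserstein-1 distance $o(1)$ of the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.*

*Proof.* The bound on $z$ is Hoeffding's inequality. For $|S|=k$, one has $\|W_S\|\le C(\sqrt k+s+(k+s^2)/\sqrt P)$ except with probability $2e^{-s^2}$ [16, Theorem 4.6.1]. Taking $s^2=3k\log(eN/k)$ and summing over $S$ gives (a).

For (b), let $n=\lceil\|x\|_1^2/\|x\|^2\rceil$. Sort the coordinates by decreasing modulus and cut them into blocks $x^{(j)}$ of sizes $2^jn$, $j\ge0$. For $j\ge1$ we have $\sqrt{2^jn}\,\|x^{(j)}\|\le2\|x^{(j-1)}\|_1$. Hence $\sum_j\sqrt{2^jn}\,\|x^{(j)}\|\le4\|x\|_1$ and $\sum_j\|x^{(j)}\|\le4\|x\|$. Now apply (a) to each pair of blocks.

For a single $S$, (c) is the semicircle law of Bai and Yin for $k\to\infty$ and $k/P\to0$ [17]. Their moment estimates are uniform over bounded standardised entries. Let $s_j$ be the singular values of $\eta_S$ and put $y_j=2(s_j-\sqrt P)/\sqrt k$. By (a), the $y_j$ differ by $o(1)$ from the eigenvalues of $G_S/\sqrt k$.

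For fixed $y$, the function $k^{-1}\sum_j(y_j-y)_+$ of $\eta_S$ is convex and $2/k$-Lipschitz. By Talagrand's inequality [18] it deviates from its median by more than $\delta$ with probability at most $4e^{-c\delta^2k^2}$. This allows a union bound over the at most $N^k$ sets. The medians converge to the semicircle values, because the second spectral moment is bounded in expectation. Convergence for all $y$, together with $\mathrm{tr}\,G_S=0$, gives (c). ∎

### 3.2. Generating function and invasion probabilities

By a *form* we mean a deterministic linear combination of the variables $z_i$ and $G_{ij}$, $i<j$. These variables are centred and orthonormal.

**Lemma 3.** *If $X$ is a complex form with $V=\mathbb E|X|^2\le cP$, then*

$$\mathbb Ee^X=\exp\{\tfrac12\mathbb EX^2+O(V^{3/2}/\sqrt P)\}.$$

*Proof.* Write $X=P^{-1/2}\sum_\mu Y_\mu$. The $Y_\mu$ are independent copies of a centred polynomial $Y$ of degree two in independent bits. Hypercontractivity gives $\|Y\|_{L^p}\le Cp\sqrt V$ for $p\ge2$ [19, Chapter 10]. Summing the exponential series, $\mathbb Ee^{Y/\sqrt P}=1+\mathbb EY^2/2P+O((V/P)^{3/2})$. ∎

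For real vectors $\psi,x,f$, orthonormality gives

$$\mathrm{Var}(\psi\cdot F(x)+f\cdot Gf)\le\tau(x)^2\|\psi\|^2+(\psi\cdot x)^2+4(\psi\cdot f)(x\cdot f)+2\|f\|^4. \tag{2}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 4.** *Let $x\neq0$ be supported on $S$, with $|S|=k\le N^{1-\epsilon/8}$. Condition on traits of $S$ for which $z_S$ and $W_S$ obey Lemma 2(a). Then the $F_j(x)$, $j\notin S$, are independent, and for $|s|\le\log N$*

$$\mathbb P\big(F_j(x)<s\,\tau(x)\big)=\Phi(s)\big(1+O(\sqrt{k/N}\,\log^3N)\big).$$

*Proof.* We have $F_j(x)=P^{-1/2}\sum_\mu\eta_j^\mu(b+\sum_ix_i\eta_i^\mu)$. Each summand is at most $C\tau(x)\sqrt{k/N}$ in modulus. The conditional variance is

$$\tau(x)^2+P^{-1/2}(2bz\cdot x+x\cdot Wx)=\tau(x)^2\big(1+O(\sqrt{k\log N/N})\big).$$

Now apply the Cramér–Feller theorem [20]. For independent centred summands bounded by $\kappa$, with total variance one, it gives the distribution function as $\Phi(s)\exp O(\kappa(1+|s|^3))$ when $\kappa(1+|s|)$ is small. ∎

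## 4. Stationary state

Define

$$w=\frac{\sqrt{2\log(a^2N)}}b,\qquad\chi=\frac{\sqrt{2\log(aN/v)}}b .$$

**Theorem 1.** *Let $N^{-1/2+\epsilon}\le a\le1-\epsilon$. W.h.p. the following hold simultaneously for all $u\le1/\epsilon$ with $v\ge\max\{N^\epsilon,(2+\epsilon)w\}$.*

*(i) There is exactly one saturated fixed point, and it attracts every interior trajectory.*

*(ii) It has $K=(1+o(1))\chi(v-\chi)$ survivors. The empirical law of $Kx_i$ over the survivors converges weakly to the exponential law of mean one.*

*(iii) Let $A$ be the compression of $W+v$ to the tangent space of the face of survivors. Then*

$$\lambda_{\min}(A)=v-(2+o(1))\sqrt K,\quad\mathrm{tr}A^{-1}=(1+o(1))\chi,\quad\mathrm{tr}A^{-2}=(1+o(1))\frac\chi{v-2\chi}.$$

Up to sign and scaling, $\mathrm{tr}A^{-1}$ is the integrated response. The quantity $\mathrm{tr}A^{-2}$ is the mean square response to a static random field, whose divergence signals the instability in [5].

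We call the ratio of the smallest to the mean eigenvalue of $A$ the *stability margin*. It equals $1-2\sqrt{\chi(v-\chi)}/v+o(1)$. In the range of the theorem $\chi\le w$, and $\chi\sim w$ when $v/w$ is bounded. Provided $w\ge N^\epsilon$, the margin therefore closes and the mean square response diverges as $v/w\downarrow2$.

We prove the theorem by showing that every saturated fixed point is regular and has the stated statistics. Throughout we work on $\mathcal E$, and we note that $v\le C\sqrt N$.

### 4.1. Preliminary bounds

Let $x^*$ be saturated, with neutral set $S$, $k=|S|$ and $\tau=\tau(x^*)$. By Lemma 2(a), $\lambda\le N^{-1}\sum_ig_i\le C\tau\sqrt{\log N}$. By Lemma 2(b), $|\lambda-v\|x^*\|^2|\le C\tau\sqrt{\log N}$. Since $v\ge N^\epsilon$ and $k\ge\|x^*\|^{-2}$, it follows that

$$|\lambda|\le C\tau\sqrt{\log N},\qquad\|x^*\|\le N^{-\epsilon/3},\qquad k\ge N^{\epsilon/2}. \tag{3}$$

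We next exclude $k>k_0=N^{1-\epsilon/8}$. Put $n=N^{1-\epsilon}$. Obtain $x'$ from $x^*$ by deleting the coordinates below $1/n$ and rounding the rest to multiples of $1/N$. Then $\|x^*-x'\|\le2bN^{-\epsilon/2}$, so that

$$\|g(x^*)-g(x')\|^2\le Cb^2N^{1-\epsilon}\log N.$$

Thus only $o(k_0)$ coordinates of $g$ change by more than $bN^{-\epsilon/4}$. If $k>k_0$, at least $k_0/2$ species outside the support of $x'$ satisfy $|F_j(x')-\lambda|\le2bN^{-\epsilon/4}$, even after $\lambda$ is rounded to a multiple of $N^{-3}$.

For fixed $x'$ and $\lambda$, Lemma 4 bounds the probability of this by $(CN^{1-\epsilon/4}/k_0)^{k_0/2}\le e^{-k_0}$. There are at most $N^{4n}=e^{o(k_0)}$ choices of $x'$ and $\lambda$. Hence w.h.p. $k\le k_0$ for all admissible $v$.

### 4.2. Counting saturated fixed points

Round $v$, $\lambda$ and $\tau$ to multiples of $N^{-3}$, and fix these rounded values together with $k$. There are polynomially many choices. By (3), we may therefore discard any case whose probability is exponentially small in $k$. Set

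$$\omega=N^{-\epsilon/200},\qquad h=\omega^2\tau,\qquad\nu=v+\sqrt k,\qquad\zeta=\frac{\omega\tau\log N}\nu,$$

$$\log d=\int\log|v+s\sqrt k|\,\mu_{\rm sc}(ds).$$

Define $L\asymp\sqrt{\log N}$ by $N\varphi(L)=kL$, and put $t=L/\tau$ and $\ell=-\lambda/\tau$.

If $k\ge(b\log N)^{-2}$, then $t\le(1+o(1))L/b\le(1+o(1))w$. Otherwise $t\le CL\sqrt k\le w$. In both cases

$$t\le v/(2+\epsilon/2). \tag{4}$$

Let $\varphi_h$ be the density of $\mathcal N(0,h^2I)$ on $\mathbb R^S$. We use the smoothed count

$$I_S=\int_{\mathcal D}\varphi_h\big(F_S(x)+vx-\lambda\mathbf1\big)\,\mathbb 1\{F_j(x)\ge\lambda-\sqrt\omega\,\tau\ \ \forall j\notin S\}\,dx,$$

where $\mathcal D=\{x\in\mathbb R^S:\sum_ix_i=1,\ x_i\ge-\zeta,\ |\tau(x)/\tau-1|\le\sqrt\omega\}$.

*A fixed point makes $I_S$ large.* Suppose that $x^*$ exists, and put $M=G_S+v$. By (3), the residual $r=F_S(x^*)+vx^*-\lambda\mathbf1$ satisfies

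$$\|r\|\le Cb\sqrt{\log N}\,\|x^*\|+N^{-2}\le h.$$

Let $Y$ be the set of $y\in T_S$ with $\|y\|_\infty\le\zeta$ and $|(Gy)_j|\le\sqrt\omega\,\tau/2$ for all $j\notin S$. Then $x^*+Y\subset\mathcal D$, and the indicator equals one there. Since $Y=-Y$,

$$I_S\ge\int_Y\varphi_h(r+My)\,dy\ge e^{-1/2}(2\pi h^2)^{-k/2}\int_Ye^{-y\cdot(M^2+\omega^2\nu^2)y/2h^2}\,dy.$$

The last integrand defines a Gaussian measure on $T_S$ with covariance at most $(\omega\tau/\nu)^2I$. As $\|G_{jS}\|\le C\nu\sqrt{\log N}$, this measure gives $Y$ probability at least $1/2$. The determinant on $T_S$ is at most $(\omega\nu)^{-2}\det(M^2+\omega^2\nu^2)$.

Lemma 2(c) gives $\det(M^2+\omega^2\nu^2)^{1/2}\le d^ke^{o(k)}$. To see this, replace $\omega$ by a constant, which makes the logarithm Lipschitz in $M/\nu$, and then let that constant tend to zero. We conclude that

$$I_S\ge d^{-k}e^{-o(k)}. \tag{5}$$

*The members of $S$.* Fix $x\in\mathcal D$ and $\psi,f\in\mathbb R^S$ with $\tau\|\psi\|+\|f\|^2\le C\sqrt{k\log N}$. Put $X=\psi\cdot F(x)+f\cdot Gf$. We claim that

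$$\mathbb E\big[\varphi_h(F_S(x)+vx-\lambda\mathbf1)e^{-f\cdot Gf}\big]\le(2\pi\tau^2)^{-k/2}\exp\{\psi\cdot(\lambda\mathbf1-vx)+\tfrac12\mathrm{Var}X+o(k)\}. \tag{6}$$

We use the identity $\varphi_h(s)=e^{-\psi\cdot s+h^2\|\psi\|^2/2}\varphi_h(s-h^2\psi)$, in which $h^2\|\psi\|^2=o(k)$. Fourier inversion then bounds the left side of (6) by

$$e^{\psi\cdot(\lambda\mathbf1-vx)+o(k)}\,(2\pi)^{-k}\int_{\mathbb R^S}\big|\mathbb Ee^{-X+i\theta\cdot F(x)}\big|\,e^{-h^2\|\theta\|^2/2}\,d\theta .$$

For $\|\theta\|\le\sqrt k\,(\log N)/h$, Lemma 3 applies with error $O(k\omega^{-6}\sqrt{k/N}\log^3N)=o(k)$. The modulus is then $\exp\{\frac12\mathrm{Var}X-\frac12\theta\cdot Q\theta+o(k)\}$, where

$$Q=\tau(x)^2I+xx^T-2\,\mathrm{diag}(x_i^2)$$

is the covariance of $F_S(x)$. We have $Q\ge b^2I$, and $Q-\tau(x)^2I$ has trace norm at most $3\tau(x)^2$. At most six eigenvalues therefore lie below $\tau(x)^2/2$, and $\det Q\ge\tau^{2k}e^{-o(k)}$. This range of $\theta$ contributes at most the right side of (6).

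For larger $\theta$ we bound the modulus by $\mathbb Ee^{-X}$. The remaining integral, including $(2\pi)^{-k}$, is at most $e^{-k(\log N)^2/4}(\pi h^2)^{-k/2}$, which is negligible. This proves (6).

For $\psi=t\mathbf1$ and $f\in T_S$, (2) bounds the right side of (6) by

$$(2\pi\tau^2)^{-k/2}\exp\{k(\tfrac12L^2-L\ell)+\tfrac12t^2-vt+\|f\|^4+o(k)\}. \tag{7}$$

*The other species.* Given the traits of $S$, Lemma 4 shows that each $j\notin S$ violates its constraint independently, with probability $p\ge(1-N^{-c})\Phi(-\ell)$. For $\ell\ge0$, convexity gives $\Phi(-\ell)\ge\Phi(-L)+\varphi(L)(L-\ell)$. Hence

$$(1-p)^{N-k}\le\exp\{-k(1+L^2-L\ell)+o(k)\}. \tag{8}$$

For $\ell<0$ we have $p\ge1/3$, and (8) follows from $|\ell|\le C\sqrt{\log N}$.

The number of sets $S$ is at most $(eN/k)^k=(eL/\varphi(L))^k$. Multiplying this by (8) and by (7) with $f=0$, we find that $\ell$ cancels. By (5) and Markov's inequality, a saturated fixed point with the given parameters exists on $\mathcal E$ with probability at most

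$$\mathrm{vol}(\mathcal D)\,(td)^k\exp\{\tfrac12t^2-vt+o(k)\}. \tag{9}$$

### 4.3. Order parameters

The set $\mathcal D$ lies in a simplex of volume at most $e^{o(k)}(e/k+e\zeta)^k$, and $td\zeta=o(1)$. Thus (9) is at most $(etd/k+o(1))^ke^{t^2/2-vt+o(k)}$. If $etd/k\le1/4$, this is below $e^{-k}$. Otherwise it equals $e^{\Sigma(k)+o(k)}$, with

$$\Sigma(k)=k\log(etd/k)+\tfrac12t^2-vt .$$

We study $\Sigma$ as a function of real $k$, at fixed $t$ and $v$. The logarithmic potential of the semicircle law is given by

$$k\log d=\begin{cases}k\log D+\frac12(v-D)^2,&D=\frac12(v+\sqrt{v^2-4k}),&4k\le v^2,\\[2pt] k\log D+\frac14v^2-\frac12k,&D=\sqrt k,&4k\ge v^2.\end{cases}$$

In both cases $\Sigma'(k)=\log(tD/k)$. At $k_t=t(v-t)$ we have $D=v-t$ by (4), so that $\Sigma(k_t)=\Sigma'(k_t)=0$. Since $D/\sqrt k$ is non-increasing, integration gives

$$\Sigma(k)\le-\tfrac12\big(k\log(k/k_t)-k+k_t\big)\le-\tfrac12\big(\sqrt k-\sqrt{k_t}\big)^2 .$$

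Consequently, w.h.p. every saturated fixed point has

$$k=(1+o(1))\,t(v-t). \tag{10}$$

For such parameters $k\zeta=o(1)$, and (9) is at most $e^{o(k)}$. Any further exponentially small factor now excludes a case.

We first locate $\tau$. Write $\bar x=x-\mathbf1/k$, and suppose that $\|\bar x^*\|\ge2\delta\tau$ for a fixed $\delta>0$. Then (5) remains true with $\mathcal D$ restricted to $\|\bar x\|\ge\delta\tau$. In (6) take $f=0$ and $\psi=t\mathbf1+\beta\bar x$, with $\beta=t/4\tau^2$. By (2), the exponent in (7) changes by

$$\beta\|\bar x\|^2\Big[-(v-t)+\tfrac12\beta\big(\tau(x)^2+\|\bar x\|^2\big)\Big]\le-\tfrac18\delta^2t(v-t).$$

This case is thus excluded, and $\tau^2=b^2+1/k+o(\tau^2)$.

By (4) and (10), $1/k\le2/t^2=2\tau^2/L^2$. Hence $\tau\sim b$ and $k\asymp v\sqrt{\log N}/a$. It follows that $L^2=2\log(aN/v)+O(\log\log N)$, that is, $t\sim\chi$.

A uniform point of the simplex is a normalised vector of independent exponential variables. By Sanov's and Cramér's theorems, the empirical law of $kx_i$ is farther than $\delta$ from the exponential law, in Lévy distance, only on an exponentially small fraction of the volume. As $k\zeta=o(1)$, we may restrict $\mathcal D$ to such a set in (5) and (9) whenever $x^*$ deviates by $2\delta$. The law of $kx_i^*$, $i\in S$, therefore converges to the exponential law. The limit has no atom at zero, so $K\sim k$. This proves (ii) for every saturated fixed point.

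### 4.4. Stability of the fixed point

Let $s_1\le\dots\le s_{k-1}$ be the eigenvalues of $G_S/\sqrt k$ compressed to $T_S$. By interlacing they obey Lemma 2(c). We must exclude an outlier $s_1\le-2-\delta$, with $0<\delta<1$ fixed.

Let $\gamma$ be a standard Gaussian vector in $T_S$, put $f=\gamma/(4k)^{1/4}$, and define

$$\Lambda_S=\mathbb E_\gamma\big[e^{-f\cdot Gf-\|f\|^4}\,\mathbb 1\{\|\gamma\|^2\le4k\}\big].$$

By (7), our upper bound for the expectation of $I_S$ also holds for that of $I_S\Lambda_S$. It thus suffices to show that an outlier makes $\Lambda_S$ exponentially large. Completing the square,

$$\Lambda_S=\frac{e^{k/4}}{(2\pi)^{(k-1)/2}}\int_{\|\gamma\|^2\le4k}\exp\Big\{-\frac12\sum_j(2+s_j)\gamma_j^2-\frac{(\|\gamma\|^2-k)^2}{4k}\Big\}\,d\gamma .$$

For $j\ge2$, increase $2+s_j$ to $\max(2+s_j,\kappa)$, with $\kappa>0$ small. Write $o_\kappa(1)$ for terms that vanish as $N\to\infty$ and then $\kappa\to0$. We have $\int\log(2+s)\,d\mu_{\rm sc}=1/2$ and $\int(2+s)^{-1}d\mu_{\rm sc}=1$. The Gaussian weight in these coordinates therefore has mass $e^{-k/4+o_\kappa(1)k}$. By Chebyshev's inequality, half of this mass has $\sum_{j\ge2}\gamma_j^2=(1+o_\kappa(1))k$.

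Restricting $\gamma_1^2$ to $[\delta k,\delta k+1]$ now gives

$$\Lambda_S\ge\exp\{(\tfrac12\delta^2-\tfrac14\delta^2-o_\kappa(1))k\},$$

as required. Hence $s_1=-2+o(1)$ w.h.p. for every saturated fixed point.

By (4) and (10), $2\sqrt k\le(1-c)v$, while $\|W_S-G_S\|=o(\sqrt k)$. All saturated fixed points are thus regular, and Lemma 1 gives (i).

Interlacing and Lemma 2(c), applied to the support, give the value of $\lambda_{\min}(A)$. The spectrum of $A/v$ is then bounded away from zero, so the traces follow from the semicircle law:

$$\mathrm{tr}A^{-1}\sim\tfrac12\big(v-\sqrt{v^2-4K}\big),\qquad\mathrm{tr}A^{-2}\sim\tfrac12\big(v/\sqrt{v^2-4K}-1\big).$$

Inserting $K\sim\chi(v-\chi)$ proves (iii). ∎

## 5. Ergodicity breaking and phase diagram

We now show that at lower pressure the initial condition selects among many distinct communities.

**Theorem 2.** *Let $0\le a\le1-\epsilon$ and $N^\epsilon\le v\le N^{1/2-\epsilon}$, and suppose that*

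$$2bv\le(1-\epsilon)\sqrt{2\log(N/v^2)}.$$

*Then w.h.p. the simplex contains at least $e^{cv^2}$ disjoint, relatively open, forward-invariant sets, each containing a local minimum of $H$. Points $x,x'$ of different sets satisfy $\|x-x'\|^2\ge\frac12\|x\|^2$.*

The last statement says that the reduced distance $d^2/q$ measured in [5] stays at least $1/2$ at all times.

For the proof we reset the notation:

$$L=\sqrt{2\log(N/v^2)},\qquad k=\lceil(6v/\epsilon L)^2\rceil,\qquad U=L/\sqrt k,$$

$$\tau=\sqrt{b^2+1/k},\qquad\tau'=\sqrt{b^2+2/k}.$$

Then $\tau\asymp\tau'\asymp k^{-1/2}$ and $v/k\asymp U$. Moreover $v(\tau+\tau')\le2bv+3v/\sqrt k\le(1-\epsilon/2)L$. Since $\tau'-\tau=1/(k(\tau+\tau'))$, this yields

$$L\tau'-L\tau-v/k\ge cU. \tag{11}$$

This inequality drives the construction. Members of the best communities of size $k$ have a fitness advantage $L\tau'$ and pay a self-interaction cost $v/k$. Almost all outsiders have an advantage of at most about $L\tau$.

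We use small constants $\delta\ll\rho\le1/10$, chosen at the end. The constants $c,C$ do not depend on them until the final count. For $|S|=k$, let $x^S$ be the uniform state on $S$ and put $\Psi(S)=x^S\cdot F(x^S)$. We call $S$ *good* if $\Psi(S)\le-(1-\delta)L\tau'$. All forms to which we apply Lemma 3 have variance $O(kL^2)$, so its error term is $o(k)$.

### 5.1. Existence of good communities

Put $\kappa=\epsilon\delta$ and fix a pool $\mathcal V$ of $\lfloor N^{1-\kappa}\rfloor$ species. Let $L_1=(L^2-2\kappa\log N)^{1/2}\ge(1-\delta/2)L$. For $k\le j\le2k$ we have $\log\binom{|\mathcal V|}j=jL_1^2/2+o(kL^2)$. Define

$$X_S=\sqrt{2/k}\sum_{i<j\in S}G_{ij},\qquad p_1=\frac{L_1b}{\tau'},\qquad p_2=\frac{L_1\sqrt{2/k}}{\tau'}.$$

Then $p_1^2+p_2^2=L_1^2$ and $k\Psi(S)=b\sum_{i\in S}z_i+\sqrt{2/k}\,X_S$. Let $\mathcal A_S$ be the event

$$\sum_{i\in S}|z_i+p_1|\le k\sqrt L,\qquad|X_S+kp_2|\le k\sqrt L .$$

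On $\mathcal A_S$ we have $\Psi(S)=-L_1\tau'+o(U)$.

For the first moment, tilt the law of the traits by $e^{-X}$, where $X=p_1\sum_{i\in S}z_i+p_2X_S$. By Lemma 3 the normalising constant is $e^{kL_1^2/2+o(k)}$. By the same lemma, the exponentials of $\sum_{i\in S}\pm(z_i+p_1)$ and of $\pm(X_S+kp_2)$ have tilted expectation $e^{k/2+o(k)}$, for every choice of signs. Markov's inequality and a union bound over signs show that $\mathcal A_S$ has tilted probability tending to one. On $\mathcal A_S$ we have $X=-kL_1^2+o(kL^2)$, so

$$\mathbb P(\mathcal A_S)\ge e^{-kL_1^2/2-o(kL^2)}.$$

For the second moment, let $|S\cap S'|=qk$. Then $\mathrm{Var}(X_S+X_{S'})\le2k(1+q^2)$. Apply Markov's inequality to the exponential of $-p_1\sum_{i\in S\cup S'}z_i-p_2(X_S+X_{S'})/(1+q^2)$. This gives

$$\log\mathbb P(\mathcal A_S\cap\mathcal A_{S'})\le-\Big(1-\frac q2\Big)kp_1^2-\frac{kp_2^2}{1+q^2}+o(kL^2)\le-\Big(1-\frac q2\Big)kL_1^2+o(kL^2).$$

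The second step uses $(2-q)(1+q^2)=2-q(1-q)^2\le2$. The number of such pairs in $\mathcal V$ is $\exp\{(1-q/2)kL_1^2+o(kL^2)\}$. By the second moment inequality, $Z=\min_{S\subset\mathcal V}\Psi(S)$ therefore satisfies

$$\mathbb P\big(Z\le-L_1\tau'+o(U)\big)\ge e^{-o(kL^2)}. \tag{12}$$

We raise this probability by concentration. With $b'=b(1+2/k)$ we have exactly

$$\Psi(S)=P^{-1/2}\sum_\mu\big(\eta^\mu\cdot x^S+b'/2\big)^2-\sqrt P\,(1/k+b'^2/4).$$

Let $Z_\mu$ be the value of $Z$ after trait $\mu$ is resampled for all species. Keeping the old minimiser and dropping its old, non-negative summand shows that

$$\sum_\mu\mathbb E[(Z_\mu-Z)_+^2\mid\eta]\le\mathbb E(\eta^1\cdot x^S+b'/2)^4\le C/k^2 .$$

An almost sure bound $B$ on this sum implies $\mathrm{Var}Z\le B$ and $\mathbb P(Z\le\mathbb EZ-s)\le e^{-s^2/4B}$ [21]. The tail bound and (12) force $\mathbb EZ\le-L_1\tau'+o(U)$. The variance bound then shows that $\mathcal V$ contains a good set w.h.p.

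By symmetry, w.h.p. at least half of all pools of this size contain a good set. Let $\mathcal F$ be a maximal family of good sets whose pairwise intersections have size at most $k/2$. A pool containing a good set contains more than half of some member of $\mathcal F$. For a random pool and a given member, this has probability at most $2^kN^{-\kappa k/2}$. Hence w.h.p.

$$|\mathcal F|\ge N^{\kappa k/3}. \tag{13}$$

### 5.2. Barriers around good communities

Let $\Pi$ be the projection on $T_S$ and put $n=\lceil\sqrt\delta\,k\rceil$. We claim that w.h.p. every good $S$ satisfies

$$\|\Pi F_S(x^S)\|\le C\sqrt\delta\,L,\qquad\|\Pi G_S\Pi\|\le C\sqrt{\delta k}\,L. \tag{14}$$

We also claim that, for every set $R$ of $n$ species outside $S$, the $n\times(k+1)$ matrix $(z_R,G_{RS})$ satisfies

$$\|(z_R,G_{RS})\|\le(1+C\sqrt\delta)L\sqrt n. \tag{15}$$

The form $\sqrt k\,\Psi(S)/\tau'$ has variance at most one. Let $X$ be another form of variance at most one, whose covariance with it is $O(1/k)$. For $0\le s\le CL\sqrt k$, Lemma 3 gives

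$$\binom Nk\,\mathbb P(S\text{ is good},\ X\ge s)\le\exp\{(\delta+o(1))kL^2-s^2/2\}.$$

For (14), take $X=y\cdot F(x^S)/\tau$ and $X=\pm\,y\cdot Gy/\sqrt2$, with $y$ a unit vector in $T_S$. The first is uncorrelated with $\Psi(S)$ by symmetry. For the second, $\mathrm{Cov}(y\cdot Gy,\Psi(S))=-2/k^2$. Choose $s=2\sqrt{\delta k}\,L$ and sum over a $1/4$-net of at most $9^k$ points.

For (15), take $X=y\cdot(z_R,G_{RS})y'$ with unit vectors $y,y'$. This form is uncorrelated with $\Psi(S)$. There are $\exp\{nL^2/2+o(kL^2)\}$ choices of $R$ and of $y,y'$ in $\delta$-nets. The choice $s^2=nL^2+4\delta kL^2$ proves the claim.

Now let $S$ be good, and let $x$ be a point of the simplex with $\|x-x^S\|=\rho/\sqrt k$. Write $x=x^S+y+p$, with $y$ supported on $S$ and $p\ge0$ supported outside $S$. Let $m=\|p\|_1$ be the invading mass. Then $m\le\rho$ and $y=\Pi y-mx^S$. The diagonal of $W$ contributes only $o(U)$ to $H$, so

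$$H(x)-H(x^S)=2y\cdot F(x^S)-\frac{2mv}k+y\cdot Gy+2p\cdot F(x^S+y)+p\cdot Gp+\frac{\rho^2v}k+o(U).$$

By (14) and Lemma 2(a,b),

$$y\cdot F(x^S)\ge mL\tau'-C\sqrt\delta\,U,\qquad y\cdot Gy+p\cdot Gp\ge-Cm\rho U-C\sqrt\delta\,U.$$

For the remaining term, let $R$ consist of the $n$ outsiders with the largest $|F_j(x^S+y)|$. By (15),

$$\|F_R(x^S+y)\|\le(1+C\sqrt\delta)\sqrt n\,(L\tau+\rho U).$$

Every other outsider therefore has $|F_j(x^S+y)|\le(1+C\sqrt\delta)(L\tau+\rho U)$. Applying the Cauchy–Schwarz inequality on $R$, we obtain

$$p\cdot F(x^S+y)\ge-m(L\tau+\rho U)-C\delta^{1/4}U.$$

Together with (11), these estimates give

$$H(x)-H(x^S)\ge\big[m(c-C\rho)+c\rho^2-C\delta^{1/4}\big]U.$$

This is positive if we choose first $\rho$ and then $\delta$ small enough.

Consider the points of the ball $\|x-x^S\|<\rho/\sqrt k$ at which $H$ lies below its minimum on the bounding sphere, both taken within the simplex. They form a non-empty, relatively open, forward-invariant set, which contains a local minimum of $H$. Distinct members of $\mathcal F$ have $\|x^S-x^{S'}\|\ge1/\sqrt k$, which gives the stated separation because $\rho\le1/10$. Since $k\log N\asymp v^2$, (13) completes the proof of Theorem 2. ∎

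### 5.3. Phase diagram and optimal bias

Put

$$u_0=\Big(\frac{9\alpha^2\log N}{2N}\Big)^{1/3}.$$

**Theorem 3.** *Fix $\delta>0$. Each of the following holds w.h.p.*

*(i) If $(\log N/N)^{1/6}\ll a\le1-\epsilon$, then $u^\star=(1+o(1))\alpha a^2/2$. If $a\in(0,1)$ and $u>\alpha a^2/2$ are fixed, the number of survivors is*

$$K=(1+o(1))\,\frac{2u-\alpha a^2}{a\sqrt{\alpha(1-a^2)}}\,\sqrt{N\log N}.$$

*(ii) If $a=(4\log N/3P)^{1/6}$, then $u^\star\le(1+\delta)u_0$. For $(1+\delta)u_0\le u\le1/\delta$, the saturated fixed point attracts all interior trajectories and its stability margin is bounded away from zero.*

*(iii) For any sequence of biases $a\in[0,1]$, we have $u^\star\ge(16^{-1/3}-\delta)u_0$. Moreover, at some $u\ge(1-\delta)u_0$ there are either several saturated fixed points, or a single one with stability margin at most $\delta$.*

*Proof.* For $2u>\alpha$ the matrix $J$ is positive definite, so the saturated fixed point is unique. The restriction to bounded $u$ in Theorem 1 is therefore harmless.

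For every $a\in[0,1]$, Hoeffding's inequality gives w.h.p. $J_{ij}\ge\alpha a^2-C\sqrt{\log N/N}$ for all $i\ne j$. When $2u$ lies below this value, all $N$ monocultures are saturated. Hence

$$2u^\star\ge\alpha a^2-C\sqrt{\log N/N}. \tag{16}$$

In case (i), $2u\ge(1+\delta)\alpha a^2$ implies $v\ge\delta a^2\sqrt P\gg\max(w,N^{1/6})$. As $\delta$ is arbitrary, Theorem 1 and (16) give the value of $u^\star$. For fixed $a$ and $u$ we have $\chi\sim\sqrt{\log N}/b$ and $K\sim\chi v$, and (1) gives the formula for $K$.

Next let $N^{-1/5}\le a\le N^{-1/7}$ and $v=2\vartheta w$, with $\vartheta>0$ fixed. By (1),

$$u=\frac{\alpha a^2}2+(1+o(1))\,\frac{\vartheta\alpha\sqrt{2\log(a^2N)}}{a\sqrt P}. \tag{17}$$

This is much larger than $u_0$ unless $a=N^{-1/6+o(1)}$, in which case $2\log(a^2N)\sim\frac43\log N$. The minimum of (17) over $a$ is thus $(1+o(1))\vartheta^{2/3}u_0$. It is attained asymptotically at $a=(4\vartheta^2\log N/3P)^{1/6}$.

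Theorem 1 applies for every $\vartheta>1$, which proves (ii). The margin tends to zero as $\vartheta\downarrow1$, and Theorem 2 applies for every $\vartheta<1/4$. This proves (iii) for biases in this range.

For $a\ge N^{-1/7}$, (16) gives $u^\star\gg u_0$. For $a\le N^{-1/5}$, Theorem 2 applies with $v=N^{1/5}$ and gives $u^\star\ge cN^{-3/10}\gg u_0$. This completes (iii). ∎

## 6. Concluding remarks

The phase diagram predicted for unbiased traits does not persist under any fixed bias. The threshold $\alpha a^2/2$ tends to zero with $a$ rather than to the unbiased value, and the surviving fraction vanishes. Equation (17) shows the two effects of a small bias. The first term is the cost of uniform competition. The second is the pressure needed to stabilise the selected community. Their balance fixes the order $(\log N/N)^{1/3}$ of the lowest attainable threshold.

One gap remains. For biases that vanish as a power of $N$, more slowly than $N^{-1/2}$, the unique fixed point becomes marginal as $v\downarrow2w$. We have constructed multiple attractors only below $v=w/2$. We expect them in the whole window between these values, but have not proved this. A proof would remove the factor $16^{1/3}$ from Theorem 3.

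We have also not treated biases of order $N^{-1/2}$, where the crossover to the extensive regime of [5] should take place. Another natural extension is to asymmetric dilution, where the Lyapunov function used in Lemma 1 and in Section 5.2 is no longer available.
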